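\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage[utf8]{inputenc}

\newcommand{\NE}{\textsc{ne}\xspace}
\newcommand{\PoA}{\ensuremath{\mathrm{PoA}}\xspace}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\wM}{w_{\max}}

\title{Celebrities and Spanning Trees:\\ A Short Proof of the Price of Anarchy Bound for Non-Empty Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a celebrity game, $n$ players of total weight $W$ buy links at price $\alpha$, and each of them also pays the weight of every player lying beyond a critical distance $\beta$. For $\beta\ge2$, \`Alvarez, Blesa, Duch, Messegu\'e and Serna stated that the Price of Anarchy (\PoA) is $O(\min\{n/\beta,W/\alpha\})$ in every game that has a connected Nash equilibrium. We give a short proof that, in these games, every equilibrium with at least one link costs at most $\min\{1+n/\beta,W/\alpha\}$ times the optimum. The $n/\beta$ term comes from one deviation per player and needs no bound on the diameter. The empty network must be excluded, since it refutes the statement as printed. It is an equilibrium exactly when no weight exceeds $\alpha$, and then the \PoA equals $W/\alpha$. We also give a short proof of the bound $5/3$ for equilibrium trees, again for $\beta\ge2$.
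\end{abstract}

\section{Introduction}

Network creation games describe networks whose links are paid for by selfish nodes. In the model of Fabrikant et al.~\cite{FLMPS}, a player weighs the price of her links against the sum of her distances to the others. In the MaxBD game of Bil\`o, Gual\`a and Proietti~\cite{BGP}, she must keep all the others within a given distance and buys as few links as she can. The \emph{celebrity games} of \`Alvarez, Blesa, Duch, Messegu\'e and Serna~\cite{ABDMS} turn this constraint into a penalty: a link costs $\alpha$, and leaving a player beyond distance $\beta$ costs that player's weight. Later work considers a Max version of the penalty~\cite{AM} and the case of unit weights with $\beta=2$~\cite{HLSS}.

The main bound of~\cite{ABDMS} concerns \emph{star celebrity games}, those having a connected Nash equilibrium (\NE). Theorem~2 of that paper states that, for $\beta\ge2$, their Price of Anarchy (\PoA) is $O(\min\{n/\beta,W/\alpha\})$, where $n$ is the number of players and $W$ is their total weight. The proof of the $n/\beta$ term has three stages. The diameter of an equilibrium is bounded by $2\beta+1$ (Proposition~6). From this, the penalties are bounded through three cases on the eccentricity of a node (Lemma~3). Finally, the links are counted by separating the bridges from the other edges and rerouting shortest paths (Lemma~4).

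We replace all three stages by one deviation. Fix a spanning tree of the equilibrium. A player keeps only her links in the tree, and she buys links to every $\beta$-th level of the tree rooted at herself. She then pays no penalty at all, so the price of this strategy bounds both parts of her cost at once.

For star celebrity games with $\beta\ge2$ we prove the following.
\begin{itemize}
\item Every \NE with at least one link costs at most $\min\{1+n/\beta,W/\alpha\}$ times the optimum. If some weight exceeds $\alpha$, every \NE has a link, so this is a bound on the \PoA.
\item If no weight exceeds $\alpha$, the empty network is a \NE and the \PoA is exactly $W/\alpha$. This need not be $O(n/\beta)$. Thus Theorem~2 of~\cite{ABDMS} is false as printed; its proof tacitly assumes that the equilibrium is connected. We cover every equilibrium to which that proof applies.
\item Every \NE tree costs at most $5/3$ times the optimum. This is Theorem~5 of~\cite{ABDMS}, which we obtain by one argument for all $\beta\ge2$.
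\end{itemize}

The closest earlier argument is due to Bil\`o, Gual\`a and Proietti~\cite[Lemmas~1 and~2]{BGP}. In a MaxBD equilibrium, they let each player keep her share of a spanning forest and link to a set that is within distance $\beta-1$ of every node. Together with the theorem of Meir and Moon~\cite{MM} that a tree on $n\ge\beta$ nodes has such a set of size at most $n/\beta$, this gives the bound $1+n/\beta$ for MaxBD games. We use their accounting. What we add is the observation that only the deviation, and not the equilibrium, has to respect the distance bound, so the same accounting also pays for the penalties. Rooting the tree at the deviating player then reduces the domination theorem to the pigeonhole principle.

The other ingredients are also known. Deviations that keep a player's tree edges appear in Albers et al.~\cite{AEEMR}. Grouping the levels of a tree by residue is a standard device in distance domination (see, e.g.,~\cite{KP}), and links to small distance layers are used in~\cite[Lemma~3]{ABDMS}. For unit weights and $\beta=2$, de la Haye et al.~\cite{HLSS} already treat the empty equilibrium separately and record its ratio $\max\{n/\alpha,1\}$. None of these results is assumed in our proofs.

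Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:opt} proves two basic facts about optima and equilibria. Section~\ref{sec:poa} contains the main proof and the counterexample. Section~\ref{sec:trees}, which the main proof does not use, deals with trees. We close in Section~\ref{sec:concl}.

\section{The Model}\label{sec:model}

We follow the notation of~\cite{ABDMS}. Graphs are undirected, and $d_G(u,v)$ is the distance in $G$, which is infinite between different components. The graph with $n$ nodes and no edges is denoted by $I_n$.

\begin{definition}
A \emph{celebrity game} $\Gamma=\langle V,(w_u)_{u\in V},\alpha,\beta\rangle$ consists of a set $V$ of $n$ players, weights $w_u>0$, a link price $\alpha>0$ and an integer critical distance $\beta$. Player $u$ chooses a set $S_u\subseteq V\setminus\{u\}$. The profile $S=(S_u)_{u\in V}$ creates the graph $G[S]$ on $V$ whose edges are the pairs $\{u,v\}$ with $v\in S_u$. The cost of $u$ and the social cost are
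\[
c_u(S)=\alpha|S_u|+\sum_{v:\ d_{G[S]}(u,v)>\beta}w_v,
\qquad C(S)=\sum_{u\in V}c_u(S).
\]
\end{definition}

Throughout the paper $2\le\beta\le n-1$, as in the theorem that we reprove. We write $w(U)=\sum_{u\in U}w_u$, $W=w(V)$, $\wM=\max_u w_u$ and $\opt(\Gamma)=\min_S C(S)$.

\begin{definition}
A profile $S$ is a \NE if no player can lower her cost by changing only her own strategy; $G[S]$ is then a \emph{\NE graph}. The largest value of $C(S)/\opt(\Gamma)$ over all \NE is $\PoA(\Gamma)$. A \emph{star celebrity game} is a celebrity game with a connected \NE graph.
\end{definition}

\section{Social optimum and connectivity of equilibria}\label{sec:opt}

The two facts in this section come from~\cite[Propositions~2--4]{ABDMS}. We prove the first by a direct count. For the second we follow the original argument.

\begin{proposition}\label{prop:opt}
Every celebrity game satisfies $\opt(\Gamma)=(n-1)\min\{\alpha,W\}$.
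\end{proposition}

\begin{proof}
If $G[S]$ has $r$ components, then it has at least $n-r$ edges, and each weight is paid by at least $r-1$ players. Hence $C(S)\ge\alpha(n-r)+W(r-1)\ge(n-1)\min\{\alpha,W\}$. A star costs $\alpha(n-1)$ and $I_n$ costs $W(n-1)$. \qed
\end{proof}

\begin{proposition}\label{prop:conn}
A \NE graph other than $I_n$ is connected. The graph $I_n$ is a \NE graph if and only if $\alpha\ge\wM$.
\end{proposition}

\begin{proof}
Let $S$ be a \NE with $x\in S_u$. Let $L$ be the set of nodes whose distance from $u$ would rise above $\beta$ if $u$ dropped this link. Then $w(L)\ge\alpha$, and all of $L\cup\{u\}$ is within distance $\beta-1$ of $x$. A player in another component would save at least $w(L)+w_u>\alpha$ by linking to $x$, so there is no other component.

In $I_n$, buying links to a set $D$ changes a player's cost by $\sum_{v\in D}(\alpha-w_v)$, which gives the second claim. \qed
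\end{proof}

\section{Bounding the price of anarchy with one deviation}\label{sec:poa}

The next lemma takes the place of Proposition~6 and Lemmas~3 and~4 of~\cite{ABDMS}.

\begin{lemma}\label{lem:main}
If $S$ is a \NE and $G[S]$ is connected, then $C(S)\le\alpha(n-1)(1+n/\beta)$.
\end{lemma}

\begin{proof}
Take a spanning tree $T$ of $G[S]$ and assign each of its edges to one player who pays for it. Let $t_u$ be the number of edges assigned to $u$, so that $\sum_u t_u=n-1$.

Fix a player $u$. Split the other nodes $v$ into $\beta$ classes according to $d_T(u,v)$ modulo $\beta$. A smallest class $D$, possibly empty, has at most $(n-1)/\beta$ nodes. Let $u$ deviate by buying just her $t_u$ tree edges and the links to $D$.

The new graph still contains $T$. If $d_T(u,v)>\beta$, the last $\beta$ nodes of the path from $u$ to $v$ in $T$ lie in $\beta$ different classes. One of them is therefore in $D$; it is now adjacent to $u$, and it is within distance $\beta-1$ of $v$. So every node is within distance $\beta$ of $u$, and $u$ pays only for links. As $S$ is a \NE,
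\[
c_u(S)\le\alpha t_u+\alpha\,\frac{n-1}{\beta}.
\]
Summing over the $n$ players proves the lemma. \qed
\end{proof}

The main theorem follows. Its $W/\alpha$ term is obtained as in~\cite[Lemma~2]{ABDMS}.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a star celebrity game with $\beta\ge2$. Every \NE $S$ with $G[S]\ne I_n$ satisfies
\[
\frac{C(S)}{\opt(\Gamma)}\le\min\Bigl\{1+\frac n\beta,\ \frac W\alpha\Bigr\}\le2\min\Bigl\{\frac n\beta,\ \frac W\alpha\Bigr\}.
\]
If $\alpha<\wM$, the same bounds hold for $\PoA(\Gamma)$. If $\alpha\ge\wM$, then $\PoA(\Gamma)=W/\alpha$.
\end{theorem}

\begin{proof}
A player may always buy nothing. Hence every \NE has $c_u(S)\le W-w_u$ for all $u$, and so $C(S)\le W(n-1)$. In a connected \NE somebody pays at least $\alpha$, so $\alpha<W$, and $\opt(\Gamma)=\alpha(n-1)$ by Proposition~\ref{prop:opt}. Thus every \NE has ratio at most $W/\alpha$. By Proposition~\ref{prop:conn} and Lemma~\ref{lem:main}, every \NE with $G[S]\ne I_n$ also has ratio at most $1+n/\beta\le2n/\beta$. Finally, $I_n$ has ratio exactly $W/\alpha$, and it is a \NE graph precisely when $\alpha\ge\wM$. \qed
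\end{proof}

We end the section by showing that the exception for $I_n$ cannot be removed.

\begin{proposition}\label{prop:counter}
For all $n\ge4$ and $2\le\beta\le n-1$, there is a star celebrity game with $n$ players, critical distance $\beta$ and $\PoA(\Gamma)=n/2$.
\end{proposition}

\begin{proof}
Take unit weights and $\alpha=2$, and consider a star in which each leaf buys its own link. The center pays nothing. A leaf pays $2$, whereas any non-empty strategy costs her at least $2$ and the empty one costs her $n-1$. So the star is a \NE. Since $\alpha\ge\wM$, Theorem~\ref{thm:main} gives $\PoA(\Gamma)=W/\alpha=n/2$. \qed
\end{proof}

For $\beta=n-1$ these games have unbounded \PoA, although $n/\beta<2$. The empty network is overlooked in~\cite[Proposition~6]{ABDMS}, which passes from a diameter of at least $2\beta+2$ to two nodes at distance exactly $2\beta+2$.

By Theorem~\ref{thm:main}, the printed bound $\PoA=O(\min\{n/\beta,W/\alpha\})$ holds on a family of star celebrity games if and only if $W/\alpha=O(n/\beta)$ on those members that have $\alpha\ge\wM$. The theorem therefore proves that bound on every family for which it is true.

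\section{Equilibrium trees}\label{sec:trees}

The bound for trees is derived in~\cite{ABDMS} from Proposition~9 and Lemmas~7 and~8, with a separate analysis for $\beta=2$. We use the same kinds of moves, namely adding, dropping or swapping one link, in an order that works for all $\beta\ge2$.

\begin{lemma}\label{lem:tree}
In a \NE tree of diameter greater than $\beta$, exactly one pair of nodes is at distance greater than $\beta$, and both of these nodes have weight $\alpha$.
\end{lemma}

\begin{proof}
Let $T$ be the tree. Write $F(v)$ for the set of nodes at distance greater than $\beta$ from $v$, and $B(x)$ for the set of nodes within distance $\beta-1$ of $x$. Since $v$ does not gain by adding a link to $x$,
\begin{equation}\label{eq:add}
w(F(v)\cap B(x))\le\alpha.
\end{equation}
In a \NE each edge has a single buyer. A leaf that does not buy its edge has weight at least $\alpha$, for otherwise its neighbor would drop the edge.

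Let $a=u_0,u_1,\dots,u_d=b$ be a longest path, so that $d>\beta\ge2$. The neighbors of $u_1$ other than $u_2$ are leaves. Call this set of leaves $L$.

\smallskip\noindent
\emph{Step 1: if $w_b\ge\alpha$, then $d=\beta+1$, $F(a)=\{b\}$ and $w_b=\alpha$.}
If $d\ge\beta+2$, then $F(a)\cap B(b)$ contains $b$ and $u_{d-1}$, contrary to~\eqref{eq:add}. So $d=\beta+1$. The path from $a$ to any node of $F(a)$ then has length $\beta+1$ and passes through $u_2$. Hence $b\in F(a)\subseteq B(u_2)$, and~\eqref{eq:add} gives the claim. The same holds with $a$ and $b$ exchanged.

\smallskip\noindent
\emph{Step 2: one of $a,b$ does not buy its edge.}
The other nodes within distance $\beta$ of $a$ form the set $B(u_1)\setminus\{a\}$. If $a$ buys its edge, it can move that edge to $u_{d-1}$ and reach $B(u_{d-1})$ instead, a set that does not contain $a$. Hence $w(B(u_1))>w(B(u_{d-1}))$. If $b$ also bought its edge, the reverse inequality would hold. So we may assume that $b$ does not, and Step~1 applies.

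\smallskip\noindent
\emph{Step 3: $a$ does not buy its edge either.}
As $L\subseteq F(b)\cap B(u_1)$, we have $w(L)\le\alpha$. If $a$ bought its edge, then by moving it to $u_2$ it would reach $b$, of weight $\alpha$, and lose at most $L\setminus\{a\}$, of weight less than $\alpha$. This is impossible in a \NE. So $w_a\ge\alpha$, and Step~1 gives $F(b)=\{a\}$ and $w_a=\alpha$.

\smallskip
Finally, let $m$ be the midpoint of the longest path, possibly in the middle of an edge. Every node is within distance $d/2$ of $m$, so all nodes $v,z$ satisfy
\[
d_T(v,z)\le d_T(v,m)+d/2=\max\{d_T(v,a),d_T(v,b)\}.
\]
Thus $F(v)\ne\emptyset$ implies $v\in F(a)\cup F(b)=\{a,b\}$. \qed
\end{proof}

\begin{theorem}
In a star celebrity game with $\beta\ge2$, every \NE whose graph is a tree costs at most $\min\{1+\frac{2}{n-1},\frac53\}$ times the optimum.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:main}, the optimum is $\alpha(n-1)$. A \NE tree of diameter at most $\beta$ has exactly this cost. Any other \NE tree has $n\ge\beta+2\ge4$ nodes and, by Lemma~\ref{lem:tree}, costs $\alpha(n-1)+2\alpha$. \qed
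\end{proof}

The value $5/3$ is attained by a path on four nodes~\cite[Theorem~5]{ABDMS}.

\section{Conclusions and Open Problems}\label{sec:concl}

The $n/\beta$ bound for connected equilibria rests on one feature of the game: a player who has everybody within the critical distance pays only for her links. Lemma~\ref{lem:main} therefore holds, with the same proof, for any penalty that vanishes in this situation, such as the largest weight beyond distance $\beta$. Moreover, each player chooses her own set $D$. So in the non-uniform version mentioned in~\cite{ABDMS}, where $u$ has her own critical distance $\beta_u$, the proof shows that every connected \NE satisfies $C(S)\le\alpha(n-1)\bigl(1+\sum_u1/\beta_u\bigr)$.

For $\beta=2$ there are connected equilibria with ratio above $3n/8$~\cite[Lemma~5]{ABDMS}, so our bound $1+n/2$ is asymptotically within a factor $4/3$ of the truth. We leave open the best constant in this case, and whether $n/\beta$ is the right order for connected equilibria when $\beta\ge3$.

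\end{document}
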